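\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\U}{\mathbf U}
\newcommand{\V}{\mathbf V}
\newcommand{\B}{\mathbf B}
\newcommand{\bH}{\mathbf H}
\newcommand{\bS}{\mathbf S}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\area}{area}

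\title{\bfseries Iteration Lower Bounds for Smoothed Least-Absolute Conditional Multidimensional Scaling via Directional Locking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed least-absolute conditional multidimensional scaling is fitted by composing a sharp residual majorizer with the SMACOF majorizer. We show that the composition obeys a speed limit. Near almost every configuration with at least two latent dimensions, for small smoothing parameters and boundedly many inner updates, the path length is at most a constant times the stress decrease plus a constant times the sum of the smoothing parameters. For complete data with generic latent positions, one irrelevant covariate, and small symmetric noise, we deduce exact rates that hold with limiting probability at least one half. From full-rank starts near the optimum, fixed smoothing $\eps$ needs $\Theta(\eps^{-1}\log\eps^{-1})$ steps to reach error $O(\eps)$. No vanishing smoothing schedule gives summable errors from any full-rank start. A majorizer with separate radial and tangential curvatures reaches error $O(\eps)$ from the same nearby starts in $O(\log\eps^{-1})$ steps.
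\end{abstract}

\section{Introduction}
Multidimensional scaling (MDS) represents objects by points whose distances reproduce given dissimilarities. In conditional MDS, part of each point is a linear image of observed covariates and the remainder is latent \citep{bui}. To resist corrupted dissimilarities, one can replace squared residuals by absolute or nearly absolute ones and apply reweighted SMACOF \citep{heiser,lingbui}. \citet{ling} uses the loss $\sqrt{r^2+\eps^2}-\eps$. That paper proves that its residual majorizer is sharp among scalar quadratics, that the least squared gradient norm among $N$ smooth iterates is $O(1/N)$, and that a smoothed global minimizer has least-absolute error $O(\eps)$. It does not determine the cost of reaching this accuracy, and it sets aside majorizers that use joint constraints on the residuals.

These two questions are linked. A nearly fitted pair receives a weight of order $1/\eps$. SMACOF applies this weight to the whole difference vector of the pair, although the loss is stiff only in its length. The direction of the pair is therefore frozen as well. We call this \emph{directional locking}, and we prove that near almost every configuration with at least two latent dimensions it bounds the motion of the entire iteration (Theorem~\ref{thm:locking}). The bound holds for all dissimilarities, any bounded number of inner updates, and any choice of small smoothing parameters. It also holds for every tighter quadratic majorizer that treats all coordinates alike.

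The consequences are exact in a standard model: complete data, at least two generic latent coordinates, one irrelevant covariate, and small symmetric noise. With limiting probability at least one half, the following hold (Proposition~\ref{prop:generic} and Theorem~\ref{thm:exact}). From full-rank starts near the optimum, the algorithm needs $\Theta(\eps^{-1}\log\eps^{-1})$ steps to reach error $O(\eps)$, and the best constant in its $O(1/N)$ gradient bound has order $1/\eps$. Continuation $\eps_v\to0$ can give error $O(1/v)$ at step $v$ from these starts, but it never gives summable errors from a full-rank start. An explicit anisotropic majorizer needs only $O(\log\eps^{-1})$ steps from the same nearby starts. The slowness thus belongs to the algorithm rather than to the objective.

Failures of iteratively reweighted least squares are known for linear residuals. \citet{sv} give an example without smoothing, and \citet{abh} give one for a particular smoothing rule, which they repair by changing the rule. For basis pursuit under a null space property, adaptive smoothing yields a global linear rate \citep{kmvs}. In our setting no vanishing rule does so. The closest precedent for our remedy is the work of \citet{kms}, who relate the choice of weight operator to tight majorization and convergence rates in nuclear-norm minimization. The local rate of least-squares SMACOF was analyzed by \citet{dl88}, and our minimality argument uses the two-point contact that underlies sharp scalar majorization \citep{dll}. We know of no earlier iteration lower bound in terms of $\eps$ for reweighted SMACOF.

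Section~\ref{sec:model} fixes the model and the class of steps. Sections~\ref{sec:locking} and~\ref{sec:lower} prove the locking theorem and the resulting lower bounds. Section~\ref{sec:aniso} analyzes the anisotropic majorizer, and Section~\ref{sec:exact} derives the exact rates.

\section{Model and Reweighted Steps}\label{sec:model}
There are $n$ objects and a set $\cP$ of active pairs $k=(i,j)$, with weights $w_k>0$ and dissimilarities $\delta_k$. Put $W=\sum_kw_k$. The covariate matrix is $\V\in\R^{n\times q}$.

\begin{assumption}[Standing conditions]\label{ass}
The active graph is connected, every active $\delta_k$ is positive, and $p\ge1$. The matrix $\V$ is centered and has full column rank. If $q=0$, all covariate terms are dropped.
\end{assumption}

A configuration $\X=(\U,\B)$ consists of a centered $\U\in\R^{n\times p}$, with rows $u_i$, and $\B\in\R^{q\times q}$. Configurations form a linear space $\Omega_0$ with the Frobenius norm. Let $z_k(\X)$ be the difference of rows $i$ and $j$ of $\Z(\X)=[\U,\V\B]$, and fix $L$ with $|z_k(\X)|\le L\|\X\|$ for all $k$ and $\X$. For $\eps\ge0$, set
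\[
d_k=|z_k(\X)|,\qquad r_k=\delta_k-d_k,\qquad s_k=\sqrt{r_k^2+\eps^2},\qquad
F_\eps(\X)=\sum_kw_ks_k .
\]
Then $F_0\le F_\eps\le F_0+\eps W$, and the objective of \citet{ling} is $\sigma_\eps=F_\eps-\eps W$. The sublevels of $F_0$ are compact \citep[Theorem~3.2 and Proposition~4.1]{ling}. Write $F^*$ for the minimum of $F_0$, $\cM$ for its set of minimizers, and $\gap(\X)=F_0(\X)-F^*$.

The \emph{thickness} $a(\X)$ is the smallest of the $p$ singular values of $\U$ and the $q$ singular values of $\B$. It is $1$-Lipschitz. We say that $\X$ has full rank if $a(\X)>0$. The letters $c$ and $C$ denote positive constants that may change between occurrences and never depend on $\eps$ or the iteration index.

\subsection{Steps and runs}
Fix $\X$ and $\eps\ge0$, allowing $\eps=0$ only when no residual at $\X$ vanishes. Let $\bH$ be the graph Laplacian with edge weights $\omega_k=w_k/s_k$, and put
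\[
\bG=\V^\top\bH\V,\qquad \|\Y\|_\omega^2=\sum_k\omega_k|z_k(\Y)|^2=\tr\bigl(\Z(\Y)^\top\bH\Z(\Y)\bigr).
\]
For a configuration $\X'$, let $\bC(\X')$ be the Laplacian with weights $\omega_k\delta_k/d_k(\X')$, taken as zero when $d_k(\X')=0$, and let $\bS(\X')=\bH-\bC(\X')$. An inner update replaces $\X'=(\U',\B')$ by
\begin{equation}
\bigl((\mathbf I-\bH^\dagger\bS(\X'))\U',\ (\mathbf I-\bG^{-1}\V^\top\bS(\X')\V)\B'\bigr).
\label{eq:inner}
\end{equation}
Throughout, $m\ge1$ is a fixed integer.

\begin{definition}[Steps]
A \emph{SMACOF step} applies between $1$ and $m$ inner updates to $\X$. An \emph{isotropic step} is defined when all $d_k(\X)>0$. It moves to $\X^+=\X+\Y$, where $\Y$ minimizes a function
\begin{equation}
F_\eps(\X)+\langle\nabla F_\eps(\X),\Y\rangle+\tfrac12\tr\bigl(\Z(\Y)^\top\widetilde\bH\Z(\Y)\bigr)
\label{eq:iso}
\end{equation}
that majorizes $F_\eps(\X+\Y)$ on $\Omega_0$. Here $\widetilde\bH\preceq\bH$ is any symmetric matrix that annihilates constants and is positive definite on centered vectors. A \emph{run} is a sequence $\X^{[v]}$ of steps of either kind, with parameters $\eps_v$ chosen in any manner. We write $T_N=\sum_{v<N}\eps_v$.
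\end{definition}

Algorithm~1 of \citet{ling} consists of SMACOF steps with constant $\eps_v$. Isotropic steps may exploit any joint constraint among the residuals, provided that one matrix serves all columns of $\Z$.

\begin{lemma}[Decrease and rank]\label{lem:basic}
The decrease $D=F_\eps(\X)-F_\eps(\X^+)$ of a step is nonnegative. If all $d_k(\X)>0$, then
\begin{equation}
D\ge\max_{\Y\ne0}\frac{\langle\nabla F_\eps(\X),\Y\rangle^2}{2\|\Y\|_\omega^2}
\ge\frac{\eps\|\nabla F_\eps(\X)\|^2}{2L^2W}.
\label{eq:decrease}
\end{equation}
A SMACOF step preserves full rank.
\end{lemma}
\begin{proof}
The inequalities $\sqrt t\le(t+s_k^2)/(2s_k)$ and Cauchy--Schwarz show that \eqref{eq:iso} with $\widetilde\bH=\bH$ is a majorizer. The first inner update minimizes it, and inner updates never increase $\sum_k\omega_kr_k^2$; see \citet[Section~3]{ling}. Hence $D\ge0$, and $F_\eps(\X^+)$ is at most the minimum of this majorizer. The same bound holds for an isotropic step because $\widetilde\bH\preceq\bH$. This proves \eqref{eq:decrease}, the second inequality following from $\eps\omega_k\le w_k$.

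Let $x$ lie in the column space of $\U'$ or of $\V\B'$, with $x^\top\bC(\X')x=0$. Then $x_i=x_j$ on active pairs of positive length, and trivially on those of length zero. Since $x$ is centered, $x=0$. Thus $\bH^\dagger\bC(\X')\U'$ and $\bG^{-1}\V^\top\bC(\X')\V\B'$ have full column rank whenever $\U'$ and $\B'$ do.
\end{proof}

For fixed $\eps>0$ and iterates with positive distances, telescoping \eqref{eq:decrease} gives
\begin{equation}
\min_{v<N}\|\nabla\sigma_\eps(\X^{[v]})\|^2\le\frac{2L^2W}{\eps}\cdot\frac{\sigma_\eps(\X^{[0]})-\bar\sigma}{N},
\label{eq:gradient}
\end{equation}
where $\bar\sigma$ is the limiting objective value. The estimates in the proof of \citet[Theorem~3.4]{ling} give a constant of order $\eps^{-3}$ for a start with nonzero residuals. We shall see that $\eps^{-1}$ is the correct order.

\section{Directional Locking}\label{sec:locking}
For a nonempty proper set $A$ of objects, let $\partial A$ be the set of active pairs with exactly one endpoint in $A$.

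\begin{definition}[Unbalanced configurations]
A configuration is \emph{unbalanced} if $u_i\ne u_j$ for every active pair and
\begin{equation}
\sum_{k\in\partial A}\tau_kw_k\frac{u_i-u_j}{d_k}\ne0
\label{eq:cut}
\end{equation}
for every such $A$ and every choice of signs $\tau_k\in\{-1,1\}$.
\end{definition}
The condition is open and does not involve the dissimilarities.

\begin{proposition}[Genericity]\label{prop:unbalanced}
If $p\ge2$, then for every $\B$ the configuration $(\U,\B)$ is unbalanced for almost every $\U$.
\end{proposition}
\begin{proof}
The centered matrices with distinct rows form a connected open set, because collisions have codimension $p$. The sum in \eqref{eq:cut} is real-analytic there, so it suffices to show that it is not identically zero. If it were, replacing $\U$ by $t\U$ and letting $t\to\infty$ would make $\sum_{k\in\partial A}\tau_kw_k(u_i-u_j)/|u_i-u_j|$ identically zero. But this sum has different limits when one pair in $\partial A$ collides from opposite directions while all other pairs stay separated.
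\end{proof}

\subsection{The bottleneck residual}
At the starting point $\X$ of a step, define
\[
b=\min_{\text{spanning trees }T}\ \max_{k\in T}s_k .
\]
The entries of a centered unit vector $x\in\R^n$ have range at least $n^{-1/2}$. Along a minimizing tree we therefore find a pair with
\begin{equation}
s_k\le b,\qquad |x_i-x_j|\ge n^{-3/2}.
\label{eq:treeedge}
\end{equation}
Writing $\|x\|_{\bH}^2=x^\top\bH x$, we obtain, for centered $x$ and $\Y\in\Omega_0$,
\begin{equation}
\|x\|\le C\sqrt b\,\|x\|_{\bH},\qquad \|\Y\|\le C\sqrt b\,\|\Y\|_\omega .
\label{eq:poincare}
\end{equation}
The next two lemmas show that a large $b$ forces a large decrease, while a small $b$ prevents motion.

\begin{lemma}[Bottleneck and decrease]\label{lem:bottleneck}
Suppose $\X$ is unbalanced and every sum in \eqref{eq:cut} has norm at least $2\gamma>0$. Then every step from $\X$ satisfies $b\le2WD/\gamma^2+W\eps/\gamma$.
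\end{lemma}
\begin{proof}
Assume $b>W\eps/\gamma$. The pairs with $s_k<b$ do not connect the graph, so some cut $\partial A$ has $s_k\ge b$ throughout. Consider
\[
g=\sum_{i\in A}\nabla_{u_i}F_\eps(\X)=\sum_{k\in\partial A}\pm w_k\frac{r_k}{s_k}\frac{u_i-u_j}{d_k}.
\]
On the cut, $0\le1-|r_k|/s_k\le\eps/b<\gamma/W$. Hence $|g|\ge\gamma$. Let $\Y$ translate the latent points of $A$ by $g$ and then recenter. We have $\langle\nabla F_\eps,\Y\rangle=|g|^2$ and $\|\Y\|_\omega^2\le|g|^2W/b$. Now \eqref{eq:decrease} gives $D\ge\gamma^2b/(2W)$.
\end{proof}

\begin{lemma}[Multiplicative form of a step]\label{lem:mult}
Let $\cK$ be a compact set of unbalanced configurations. There are $b_0,C>0$, depending only on $\cK$, the weights, $\V$, and $m$, such that every step from $\X\in\cK$ with $b\le b_0$ has the form
\[
\U^+=(\mathbf I-\mathbf P)\U,\qquad \B^+=(\mathbf I-\mathbf Q)\B,\qquad \|\mathbf P\|_{\rm op},\|\mathbf Q\|_{\rm op}\le Cb .
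\]
\end{lemma}
\begin{proof}
Fix a compact neighborhood of $\cK$ on which all $d_k\ge c$.

\emph{SMACOF steps.} Let $\X^0=\X,\X^1,\ldots$ be the inner iterates. We prove by induction that $\|\X^l-\X\|_\omega\le C_l\sqrt b$ for $l\le m$. Assume this for $l$. By \eqref{eq:poincare}, $\X^l$ lies in the fixed neighborhood when $b_0$ is small. The edge coefficients of $\bS_l=\bS(\X^l)$ are $-\omega_kr_k(\X^l)/d_k(\X^l)$, and
\[
\omega_k|r_k(\X^l)|\le w_k+\omega_k|z_k(\X^l-\X)|.
\]
For centered $x$ and $y$, Cauchy--Schwarz and \eqref{eq:poincare} give
\[
|y^\top\bS_lx|\le C\|x\|\bigl(\|y\|+\|\X^l-\X\|_\omega\|y\|_{\bH}\bigr)\le C\sqrt b\,\|x\|\,\|y\|_{\bH}.
\]
Both $y=\bH^\dagger\bS_lx$ and $y=\V\bG^{-1}\V^\top\bS_lx$ satisfy $\|y\|_{\bH}^2=y^\top\bS_lx$. For each of them,
\[
\|y\|_{\bH}\le C\sqrt b\,\|x\|,\qquad \|y\|\le Cb\|x\|.
\]
Applying the first bound to the columns of $\Z(\X^l)$ gives $\|\X^{l+1}-\X^l\|_\omega\le C\sqrt b$, which completes the induction. The second bound and the full rank of $\V$ show that both matrix factors in \eqref{eq:inner} are $\mathbf I+O(b)$. So are products of at most $m$ such factors.

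\emph{Isotropic steps.} With $\bS=\bS(\X)$, the gradient is $(\bS\U,\V^\top\bS\V\B)$ and $\|\bS\|_{\rm op}\le C$. Thus $\mathbf P=\widetilde\bH^\dagger\bS$ and $\mathbf Q=(\V^\top\widetilde\bH\V)^{-1}\V^\top\bS\V$. It suffices to prove $x^\top\widetilde\bH x\ge c/b$ for centered unit $x$.

Choose $k$ as in \eqref{eq:treeedge}, let $e$ be the unit vector along $u_i-u_j$, and set $\Y=(xe^\top,0)$. Then $|\langle\nabla d_k,\Y\rangle|\ge c_0$ for a constant $c_0>0$. For $t=2b/c_0$, majorization gives
\[
t^2x^\top\widetilde\bH x\ge F_\eps(\X+t\Y)+F_\eps(\X-t\Y)-2F_\eps(\X).
\]
Each residual equals its linearization up to $O(t^2)$, and $r\mapsto\sqrt{r^2+\eps^2}$ is convex and $1$-Lipschitz. Every pair therefore contributes at least $-Ct^2$ to the right side. Pair $k$ contributes at least $w_k(2c_0t-2b)-Ct^2=2w_kb-Ct^2$. Hence $x^\top\widetilde\bH x\ge c/b-C$, which suffices for small $b_0$.
\end{proof}

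\subsection{The speed limit}
Define the \emph{budget} of a step by $\Gamma=F_0(\X)-F_0(\X^+)+2W\eps$. Then $\Gamma\ge D+W\eps\ge0$, and along any run
\begin{equation}
\sum_{v<N}\Gamma_v=F_0(\X^{[0]})-F_0(\X^{[N]})+2WT_N\le\gap(\X^{[0]})+2WT_N .
\label{eq:budget}
\end{equation}

\begin{theorem}[Locking]\label{thm:locking}
Let $\cK$ be a compact set of unbalanced configurations. There are $K,\bar\Gamma>0$, depending only on $\cK$, the weights, $\V$, and $m$, such that every step from $\X\in\cK$ with $\Gamma\le\bar\Gamma$ satisfies
\[
\|\X^+-\X\|\le K\Gamma,\qquad a(\X^+)\ge e^{-K\Gamma}a(\X).
\]
\end{theorem}
\begin{proof}
Compactness gives a common $\gamma$ in Lemma~\ref{lem:bottleneck}, so $b\le C\Gamma$. For small $\bar\Gamma$, Lemma~\ref{lem:mult} applies with $\|\mathbf P\|_{\rm op},\|\mathbf Q\|_{\rm op}\le C\Gamma\le1/2$. The first bound follows because $\cK$ is bounded. For the second, $a(\X^+)\ge(1-C\Gamma)a(\X)\ge e^{-2C\Gamma}a(\X)$.
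\end{proof}

Since $F_0$ is Lipschitz, $\Gamma\le\bar\Gamma$ holds automatically while a run with small parameters stays in a small ball about an unbalanced point. There, \eqref{eq:budget} bounds the path length. The two lemmas also hold for SMACOF steps with the Fair weights of \citet{lingbui}, with $D$ the decrease in the Fair objective. For those steps the proofs use only majorization and $0\le s_k-|r_k|\le\eps$.

\section{Lower Bounds}\label{sec:lower}
SMACOF cannot raise the rank of a configuration \citep{dl24}. Locking says that it also lowers the thickness slowly. This matters whenever the model contains a dimension that the optimum does not use.

\begin{theorem}[Rank-deficient minimizers]\label{thm:lower}
Suppose every point of $\cM$ is unbalanced and has thickness zero. There are $\eta,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] Every run with $\gap(\X^{[0]})\le\eta$ and $\eta\ge\eps_0\ge\eps_1\ge\cdots$ satisfies
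\[
\dist(\X^{[N]},\cM)\ge a(\X^{[N]})\ge\tfrac12a(\X^{[0]})e^{-CT_N}\qquad\text{for all }N.
\]
\item[(ii)] Every run of SMACOF steps from a full-rank start with $\sum_v\eps_v<\infty$ satisfies $\lim_v\gap(\X^{[v]})>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For small $\eta_1>0$, the compact set $\cK=\{\gap\le\eta_1\}$ consists of unbalanced configurations. Take $K$ and $\bar\Gamma$ from Theorem~\ref{thm:locking}, and choose $\eta$ with $(1+3W)\eta\le\min\{\eta_1,\bar\Gamma\}$ and $e^{-K\eta}\ge1/2$.

In (i), the sequence $F_{\eps_v}(\X^{[v]})$ is nonincreasing. Hence
\begin{equation}
\gap(\X^{[v]})\le(1+W)\eta\qquad\text{for all }v,
\label{eq:stay}
\end{equation}
and $\Gamma_v\le\bar\Gamma$. Multiply the thickness bounds and use \eqref{eq:budget}. The distance bound holds because $a$ is $1$-Lipschitz and vanishes on $\cM$.

In (ii), \eqref{eq:budget} shows that $\sum_v\Gamma_v<\infty$ and that $F_0(\X^{[v]})$ converges. If the gap tends to zero, Theorem~\ref{thm:locking} applies to all sufficiently late steps. Every iterate has positive thickness by Lemma~\ref{lem:basic}, so $\inf_va(\X^{[v]})>0$. But the iterates accumulate on $\cM$, where $a=0$.
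\end{proof}

Part (ii) covers geometric continuation, and unsmoothed reweighting whenever it remains defined. Rank deficiency is not the only obstruction: any failure of linear growth at an unbalanced minimizer has a similar effect.

\begin{proposition}[Minimizers without linear growth]\label{prop:nonsharp}
Suppose an unbalanced $\X^*\in\cM$ is the limit of a sequence outside $\cM$ along which $\gap(\X)/\dist(\X,\cM)\to0$. Every neighborhood of $\X^*$ contains a nonempty open set of starts with the following property. For some $c>0$, every run from this set has $\gap(\X^{[N]})\ge c$ whenever $T_N\le c$.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:locking} to a closed ball $\cK$ about $\X^*$. Choose a start in the concentric ball of half the radius such that, with $\varrho=\dist(\X^{[0]},\cM)$,
\[
\gap(\X^{[0]})<\beta:=\min\{\varrho/(4K),\bar\Gamma/2\}.
\]
If $2WT_N\le\beta$, induction using \eqref{eq:budget} keeps the first $N$ steps within $\varrho/2$ of the start, and hence in $\cK$. The gap is bounded away from zero on this smaller ball. By continuity, the constants are uniform for nearby starts.
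\end{proof}

For one triangle with an inflated dissimilarity, the lower bound is explicit and global.

\begin{proposition}[A bound for every start]\label{prop:triangle}
Let $n=3$, $p=2$, and $q=0$. Give the pairs $12$, $13$, $23$ the weights $3,2,1$ and the dissimilarities $1,1,3$. Every run of one-update SMACOF steps from a noncollinear start satisfies
\[
\area(\X^{[N]})\ge\area(\X^{[0]})\exp\{-384(\gap(\X^{[0]})+12T_N)\}.
\]
Moreover, $\gap(\X)\ge c\min\{1,\area(\X)^2\}$ for all $\X$.
\end{proposition}
\begin{proof}
We have $F_0\ge1+2|r_{12}|+|r_{13}|+(d_{12}+d_{13}-d_{23})$, and the value $1$ is attained. Heron's formula gives the last assertion.

Each cut has two pairs whose weights differ by at least $1$. Lemma~\ref{lem:bottleneck} therefore applies at every iterate with $\gamma=1/2$ and $W=6$, giving $b\le48\Gamma$. A step multiplies the area by the determinant of $\bH^\dagger\bC(\X)$ on centered vectors. By the matrix-tree theorem, this is the mean of $\prod_{k\in T}\delta_k/d_k$ over a random spanning tree $T$ with probability proportional to $\prod_{k\in T}\omega_k$. Kirchhoff's formula gives $\Pr(k\in T)=\omega_kR_k$, where $R_k$ is the effective resistance \citep[Chapter~4]{lp}. The bottleneck tree shows that $R_k\le3b/2$. By Jensen's inequality, the logarithm of the determinant is at least
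\[
\sum_k\omega_kR_k\log\frac{\delta_k}{d_k}\ge-\frac{3b}2\sum_k\frac{w_k}{\delta_k}=-8b .
\]
Sum over the steps and use \eqref{eq:budget}.
\end{proof}

\section{Anisotropic Majorization and Convergence}\label{sec:aniso}
\subsection{Separating length from direction}
\begin{proposition}[Radial and tangential curvature]\label{prop:majorizer}
Let $\delta>0$, $d>0$, and $s=\sqrt{(\delta-d)^2+\eps^2}>0$, and let $e$ be a unit vector. For every vector $z$,
\begin{equation}
\sqrt{(\delta-|z|)^2+\eps^2}\le\frac s2+\frac{(\delta-e^\top z)^2+\eps^2}{2s}+\frac{|z|^2-(e^\top z)^2}{2(\delta+s)},
\label{eq:aniso}
\end{equation}
with equality at $z=de$. If $\eps=0$ and $s<\delta$, the right side is the pointwise smallest quadratic majorizer that lies below the SMACOF majorizer.
\end{proposition}
The SMACOF majorizer is the same expression with $2s$ as the last denominator.
\begin{proof}
Fix $u=|z|$ and regard the right side as a function of $x=e^\top z\le u$. It is a convex quadratic minimized at $x=\delta+s$. If $u\le\delta+s$, it is at least its value at $x=u$, and the arithmetic--geometric mean inequality finishes the proof. If $u>\delta+s$, it is at least
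\[
\frac s2+\frac{s^2+\eps^2}{2s}+\frac{u^2-(\delta+s)^2}{2(\delta+s)}
\ge\sqrt{s^2+\eps^2}+(u-\delta-s)\ge\sqrt{(u-\delta)^2+\eps^2}.
\]

For minimality, note that the SMACOF majorizer touches the loss at both points $(\delta\pm s)e$. Subtracting from it any quadratic majorizer below it leaves a nonnegative quadratic that vanishes at these points. The difference is therefore $\frac12\zeta^\top\mathbf A\zeta$, where $\zeta$ is the component of $z$ orthogonal to $e$. At $z=(\delta+s)e+\zeta$, the loss is $s+|\zeta|^2/(2(\delta+s))+O(|\zeta|^4)$. Thus $\mathbf A\preceq\{1/s-1/(\delta+s)\}\mathbf I$, and equality gives \eqref{eq:aniso}.
\end{proof}

At a configuration with positive distances, put $e_k=z_k(\X)/d_k$. Summing \eqref{eq:aniso} gives $F_\eps(\X+\Y)\le\Psi(\Y)$, where
\begin{align*}
\Psi(\Y)={}&F_\eps(\X)+\langle\nabla F_\eps(\X),\Y\rangle\\
&+\frac12\sum_kw_k\left\{\frac{(e_k^\top z_k(\Y))^2}{s_k}+\frac{|z_k(\Y)|^2-(e_k^\top z_k(\Y))^2}{\delta_k+s_k}\right\}.
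\end{align*}
The \emph{anisotropic step} minimizes $\Psi$. It solves one positive-definite linear system in $(n-1)p+q^2$ unknowns and never increases $F_\eps$.

\subsection{A contraction factor independent of smoothing}
We use nondegeneracy conditions of the kind familiar from active-set analysis \citep{lewis}.

\begin{definition}[Regular minimizers]
Let $\X^*\in\cM$ have positive distances. Put $E=\{k:r_k(\X^*)=0\}$ and $h=\sum_{k\notin E}w_k|r_k|$. The minimizer is \emph{regular} if:
\begin{enumerate}
\item[(R1)] the gradients $\nabla r_k(\X^*)$, $k\in E$, are linearly independent;
\item[(R2)] $\nabla h+\sum_{k\in E}w_k\lambda_k\nabla r_k=0$ at $\X^*$, with all $|\lambda_k|<1$;
\item[(R3)] on the manifold $\mathcal F=\{r_k=0,\ k\in E\}$ near $\X^*$, one has $h-F^*\le C\|\nabla_{\mathcal F}h\|^2$.
\end{enumerate}
\end{definition}

\begin{theorem}[Uniform local contraction]\label{thm:upper}
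Suppose every point of $\cM$ is regular. There are $\eta_1,c,C>0$ such that, whenever $\gap(\X)\le\eta_1$ and $0<\eps\le\eta_1$,
\begin{align}
F_\eps(\X)-\min\Psi&\ge c\,(F_\eps(\X)-F^*)-C\eps,\label{eq:contraction}\\
\|\nabla F_\eps(\X)\|^2&\ge c\,(F_\eps(\X)-F^*)-C\eps.\label{eq:PL}
\end{align}
\end{theorem}
\begin{proof}
Since $\cM$ is compact and $F_\eps\ge F^*$, it suffices to work near one minimizer. By (R1), there are smooth local coordinates $(y,x)$ with $y=(r_k)_{k\in E}$. Write $|y|_w=\sum_{k\in E}w_k|y_k|$ and $g=\nabla_xh(y,x)$. By (R2), we have $|\partial h/\partial y_k|\le(1-\kappa)w_k$ nearby, for some $\kappa>0$. Condition (R3) and smoothness give
\begin{equation}
F_\eps-F^*\le\eps W+C\bigl(|y|_w+|\nabla_xh(0,x)|^2\bigr)\le\eps W+C\bigl(|y|_w+|g|^2\bigr).
\label{eq:gapupper}
\end{equation}
Let $\Y$ be the tangent vector with coordinates $-t(y,g)$, where $0<t\le1$. Smoothing changes the gradient of $h$ by $O(\eps)$, and $y_k^2/s_k\ge|y_k|-\eps$. Therefore
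\[
\langle\nabla F_\eps,\Y\rangle\le-t\bigl(\kappa|y|_w+|g|^2\bigr)+Ct\eps .
\]
For $k\in E$, the radial term of $\Psi$ is $w_kt^2y_k^2/(2s_k)\le w_kt^2|y_k|/2$. All other quadratic terms have denominators bounded away from zero. The quadratic part of $\Psi(\Y)$ is thus at most $Ct^2(|y|_w+|g|^2)$. A small fixed $t$ and \eqref{eq:gapupper} prove \eqref{eq:contraction}.

The quadratic part of $\Psi$ is also at least $\frac12\sum_kw_k|z_k(\Y)|^2/(\delta_k+s_k)\ge c\|\Y\|^2$. Hence $F_\eps(\X)-\min\Psi\le C\|\nabla F_\eps(\X)\|^2$, which gives \eqref{eq:PL}.
\end{proof}

\section{Exact Rates with an Irrelevant Covariate}\label{sec:exact}
In this section all pairs are active, the positive weights are arbitrary, $p\ge2$, $q=1$, and $n\ge p+2$. Unit weights are included. We write $B$ for the scalar $\B$ and $V_i$ for the entries of $\V$. The data are generated without the covariate:
\begin{equation}
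\delta_k=d_k(\U^\circ,0)+t\xi_k,\qquad t>0.
\label{eq:data}
\end{equation}

\subsection{The least-absolute minimizer}
\begin{lemma}[No cancellation]\label{lem:cancel}
Let $\phi_k$, $k\in\cP$, be rational functions of $\U$, not all zero. Then $\sum_k\phi_k(\U)/|u_i-u_j|\ne0$ for almost every $\U$.
\end{lemma}
\begin{proof}
Clear denominators. As in Proposition~\ref{prop:unbalanced}, it suffices to exclude identical vanishing. Choose $k=(i,j)$ with $\phi_k\not\equiv0$, and a configuration $\U_0$ whose only collision is $u_i=u_j$. Choose a line $\U_0+t\U_1$ that separates this pair and on which $\phi_k\not\equiv0$. The term indexed by $k$ is a nonzero polynomial in $t$ divided by $|t|$, so it has no analytic extension to $t=0$. Every other term is analytic there.
\end{proof}

\begin{proposition}[Structure of the optimum]\label{prop:generic}
For almost every $\U^\circ$ there is an open cone $\Xi\subset\R^{\cP}$ that contains exactly one of $\xi$ and $-\xi$ for almost every $\xi$, with the following property. If $\xi\in\Xi$ and $t$ is sufficiently small, then $\cM$ is the orbit of a point $\X^*=(\U^*,0)$ under orthogonal transformations of $\U^*$. This point is unbalanced and regular, $\U^*$ has rank $p$, and $\nabla h(\X^*)\ne0$. Near $\cM$,
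\begin{equation}
\gap(\X)\ge c\Bigl(B^2+\sum_k|r_k(\X)-r_k(\X^*)|\Bigr).
\label{eq:growth}
\end{equation}
\end{proposition}
If $\xi$ has a density symmetric about the origin, these conclusions hold with limiting probability at least $1/2$ as $t\downarrow0$.

\begin{proof}
\emph{Generic conditions.} Put $M=B^2$ and $\nu_k=(V_i-V_j)^2/2$. For centered $\dot\U$, define $(\mathbf R\dot\U)_k=(u_i-u_j)^\top(\dot u_i-\dot u_j)$. At $M=0$, the differential of $d_k$ is $\{(\mathbf R\dot\U)_k+\nu_k\dot M\}/d_k$.

Almost every $\U$ has rank $p$ and a column space not containing $\V$, because $n-1>p$. A symmetric doubly centered matrix $\mathbf A$ is determined by the numbers $A_{ii}+A_{jj}-2A_{ij}$. Hence $\mathbf R\dot\U=0$ means $\U\dot\U^\top+\dot\U\U^\top=0$, so the kernel of $\mathbf R$ is the tangent space of the orthogonal orbit. Likewise, $\mathbf R\dot\U=\nu$ would mean $\U\dot\U^\top+\dot\U\U^\top=\V\V^\top$. Testing this on a vector $\alpha$ with $\U^\top\alpha=0$ and $\V^\top\alpha\ne0$ shows that $\nu$ is not in the range of $\mathbf R$.

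Call $E\subset\cP$ a basis if it indexes a row basis of $\mathbf R$ over the field of rational functions. For almost every $\U^\circ$, these are exactly the row bases at $\U^\circ$. For each basis write $\mathbf R=\mathbf T\mathbf R_E$, where $\mathbf T_E=\mathbf I$, and put $\psi=\nu-\mathbf T\nu_E$. The rational vector $\psi$ is nonzero and vanishes on $E$; in particular $E\ne\cP$. By Lemma~\ref{lem:cancel}, we may assume that at $\U^\circ$
\begin{equation}
\sum_k\tau_kw_k\phi_k/d_k\ne0
\label{eq:genericsum}
\end{equation}
for every basis, all signs $\tau_k$, and each of the following vectors $\phi$: a column of $\mathbf T$; the vector $\psi$; a column of $\mathbf R$ with its entries in $E$ set to zero, provided that the result is not identically zero. We also assume that $(\U^\circ,0)$ is unbalanced.

\emph{The linearized fit.} At $\U^\circ$, minimize $\sum_kw_k|\xi_k-(\mathbf R\dot\U)_k/d_k|$ over $\dot\U$. This linear program has an optimum whose residuals vanish on a basis $E$. If $\xi$ avoids finitely many hyperplanes, the other residuals are nonzero, with signs $\tau_k$. Optimality gives $\lambda\in[-1,1]^{\cP}$ with $\lambda_k=\tau_k$ off $E$ and
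\begin{equation}
\sum_kw_k\lambda_k\mathbf R_k/d_k=0.
\label{eq:dual}
\end{equation}
The same identity holds with $\mathbf T$ in place of $\mathbf R$. Applying \eqref{eq:genericsum} to column $l$ of $\mathbf T$ therefore shows that $|\lambda_l|<1$ for each $l\in E$. Every optimum must then have zero residuals on $E$, so $E$ and $\lambda$ are determined by $\xi$. They are locally constant and invariant under positive scaling. Moreover,
\[
\mu:=-\sum_kw_k\lambda_k\nu_k/d_k=-\sum_{k\notin E}w_k\tau_k\psi_k/d_k\ne0 .
\]
Replacing $\xi$ by $-\xi$ reverses $\lambda$ and $\mu$. Let $\Xi$ be the set where $\mu>0$.

\emph{The nonlinear fit.} Take an affine slice through $\U^\circ$ complementary to its orbit. Every $\U$ near the orbit is an orthogonal transform of a nearby point of the slice. On the product of the slice with the $M$-axis, $((d_k)_{k\in E},M)$ is a local coordinate system. Put $y=(r_k)_{k\in E}$ and $\tilde h(y,M)=\sum_{k\notin E}w_k\tau_kr_k$. The derivatives of $\tilde h$ at a given $(\U,M)$ do not depend on $t$. At $(\U^\circ,0)$, equation \eqref{eq:dual} gives $\partial\tilde h/\partial y_k=-w_k\lambda_k$ and $\partial\tilde h/\partial M=\mu$. There is therefore a coordinate box, independent of $t$, on which
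\begin{equation}
|\partial\tilde h/\partial y_k|\le(1-\kappa)w_k,\qquad \partial\tilde h/\partial M\ge\mu/2
\label{eq:box}
\end{equation}
for some $\kappa>0$.

For small $t$, the box contains the point $\X^*$ with $y=0$ and $M=0$. Its residuals are $t$ times the linearized residuals, up to $O(t^2)$. They have signs $\tau_k$ off $E$, so $F_0(\X^*)=\tilde h(0,0)=O(t)$. Throughout the part of the box with $M\ge0$,
\begin{equation}
F_0\ge|y|_w+\tilde h(y,M)\ge F_0(\X^*)+\kappa|y|_w+\mu M/2 .
\label{eq:sharp}
\end{equation}
At $t=0$, zero stress means $\U\U^\top+M\V\V^\top=\U^\circ\U^{\circ\top}$. Testing on the vector $\alpha$ chosen for $\U^\circ$ forces $M=0$, so the zero set is the orbit of $(\U^\circ,0)$. Compactness of sublevels now gives $F_0\ge c-O(t)$ outside the orthogonal transforms of the box. Together with \eqref{eq:sharp}, this identifies $\cM$. It also proves \eqref{eq:growth}, because all residuals are smooth in $(y,M)$.

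Near $\X^*$ we have $h=\tilde h$. Condition (R1) holds because $E$ is a basis. Condition (R2) follows from \eqref{eq:box} and $\nabla M=0$ at $B=0$. On $\mathcal F$, we have $h-F^*\le CB^2$ and $\|\nabla_{\mathcal F}h\|\ge c|B|$, which gives (R3). The last choice of $\phi$ in \eqref{eq:genericsum} shows that $\nabla\tilde h\ne0$ at $(\U^\circ,0)$. This property, the rank of $\U^\circ$, and unbalancedness all persist at $\X^*$ for small $t$.
\end{proof}

\subsection{Matching bounds}
\begin{theorem}[Exact rates]\label{thm:exact}
Fix data \eqref{eq:data} satisfying the conclusions of Proposition~\ref{prop:generic}. There are $\eta,c,C>0$ with the following properties. Call a full-rank start \emph{near} if its gap is at most $\eta$.
\begin{enumerate}
\item[(i)] Every run from a near start with fixed $0<\eps\le\eta$ satisfies
\[
c\,(B^{[0]})^2e^{-C\eps N}\le\gap(\X^{[N]})\le\eta e^{-c\eps N}+C\eps .
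\]
For a fixed near start, reaching gap $2C\eps$ therefore takes $\Theta(\eps^{-1}\log\eps^{-1})$ steps as $\eps\downarrow0$.
\item[(ii)] From the same starts and for the same $\eps$, anisotropic steps give
\[
\gap(\X^{[N]})\le\eta e^{-cN}+C\eps.
\]
They reach gap $2C\eps$ in $O(\log\eps^{-1})$ steps.
\item[(iii)] Every run of SMACOF steps from any full-rank start with $\limsup_v\eps_v<\eta$ satisfies
\[
\sum_v\gap(\X^{[v]})=\infty .
\]
From a near start, a schedule $\eps_v=A/(v+v_0)$ with suitable constants attains $\gap(\X^{[v]})=O(1/v)$.
\item[(iv)] The constant $2L^2W/\eps$ in \eqref{eq:gradient} cannot be replaced by any function that is $o(1/\eps)$, even for a fixed near start.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\eta$ so that Theorems~\ref{thm:lower} and~\ref{thm:upper} and inequality \eqref{eq:growth} apply whenever $\gap\le(1+W)\eta$, and so that $a(\X)=|B|$ there. Every run from a near start with nonincreasing parameters at most $\eta$ stays in this set by \eqref{eq:stay}. Anisotropic iterates with fixed $\eps$ stay there for the same reason.

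The lower bound in (i) follows from Theorem~\ref{thm:lower}(i) and \eqref{eq:growth}. For a positive nonincreasing schedule, put $\mathcal E_v=F_{\eps_v}(\X^{[v]})-F^*$. Combining \eqref{eq:decrease} and \eqref{eq:PL} gives
\begin{equation}
\mathcal E_{v+1}\le(1-c\eps_v)\mathcal E_v+C\eps_v^2 .
\label{eq:recursion}
\end{equation}
Since $\gap(\X^{[v]})\le\mathcal E_v$ and $\mathcal E_0\le\eta+W\eps_0$, a constant schedule gives the upper bound in (i). For anisotropic steps, \eqref{eq:contraction} gives $\mathcal E_{v+1}\le(1-c)\mathcal E_v+C\eps$, which proves (ii). Taking $A=2/c$ and $v_0\ge\max\{2,A/\eta\}$ in \eqref{eq:recursion} gives $\mathcal E_v=O(1/v)$ by induction.

For the first assertion of (iii), write $g_v=\gap(\X^{[v]})$ and suppose that $\sum_vg_v<\infty$. We claim that, for all large $v$,
\begin{equation}
\eps_v\le C(g_v+g_{v+1}).
\label{eq:bias}
\end{equation}
Fix a small $\kappa>0$. The claim is immediate if $g_v\ge\kappa\eps_v$. Otherwise, \eqref{eq:growth} gives $|r_k|/s_k\le C\kappa$ on $E$, while $1-|r_k|/s_k\le C\eta$ off $E$. Thus
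\[
\|\nabla F_{\eps_v}(\X^{[v]})-\nabla h(\X^{[v]})\|\le C(\kappa+\eta).
\]
The norm of $\nabla h$ is bounded below near $\cM$. For small $\kappa$ and $\eta$, inequality \eqref{eq:decrease} therefore gives $D_v\ge c\eps_v$. On the other hand, \eqref{eq:growth} gives
\[
D_v\le\sum_kw_k|r_k(\X^{[v]})-r_k(\X^{[v+1]})|\le C(g_v+g_{v+1}).
\]
This proves \eqref{eq:bias}. The schedule is then summable, and Theorem~\ref{thm:lower}(ii) contradicts $g_v\to0$.

Finally, take $N=\lceil1/\eps\rceil$. By (i) and \eqref{eq:PL}, the left side of \eqref{eq:gradient} is at least $c(B^{[0]})^2-C\eps$. Since $\sigma_\eps(\X^{[0]})-\bar\sigma\le F_0(\X^{[0]})$ is bounded independently of $\eps$, part (iv) follows.
\end{proof}

Part (iii) excludes linear convergence, and every rate $O(v^{-\beta})$ with $\beta>1$, for all vanishing smoothing rules. The rule may depend on the iterates and even on the solution.

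\section{Discussion}
The lower bounds and the remedy have different scopes. Locking is generic in the configuration when $p\ge2$ and holds for all positive dissimilarities. It delays convergence when an unbalanced minimum lacks linear growth, and it need not do so at a sharp minimum. The anisotropic rate is local and assumes regularity. That step also couples the coordinates in a larger linear system, although for fixed $p$ and $q$ a dense solve still costs $O(n^3)$.

All constants concern a fixed instance and a fixed bound $m$ on inner updates. In Theorem~\ref{thm:exact} they depend on the noise level, so the rates describe smoothing that is small relative to the noise. Unbounded inner loops and extrapolation are not covered. Theorem~\ref{thm:exact}(iii) concerns one infinite run. For a nonincreasing schedule tailored to a known stopping time, Theorem~\ref{thm:lower}(i) shows only that $T_N$ must grow at least logarithmically in the inverse error. We report no numerical experiments.

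\section{Conclusion}
A sharp scalar majorizer can lose a factor of order $1/\eps$ when it is composed with SMACOF. On generic complete data with an irrelevant covariate and small symmetric noise, this loss occurs with limiting probability at least one half. For the nearby full-rank starts of Theorem~\ref{thm:exact}, neither boundedly many inner updates nor a tighter isotropic majorizer removes it, and continuation cannot make the SMACOF errors summable. Giving length and direction separate curvatures does remove it. A global complexity bound for the anisotropic step remains open.

\end{document}
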